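\documentclass[hidelinks]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GDM}{\mathbb{GDM}}
\newcommand{\est}{\widehat{\mathbb{GDM}}{}^{(N)}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\pap}{\mathrm{pa{+}}}
\newcommand{\np}{\mathrm{np}}

\title{Consistency of the Graph Divergence Estimator in General Probability Spaces: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual information, total correlation and conditional mutual information all measure how far a distribution is from factorizing over a directed acyclic graph. Rahimzamani, Asnani, Viswanath and Kannan gave a nearest-neighbor estimator of this graph divergence. Their main theorem asserts that it is asymptotically unbiased whenever the divergence is finite and the distribution has finitely many atoms.

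That theorem is false as stated, so it has no proof at full strength: for $Z$ uniform and $X=Y=2Z$, the estimate of $I(X;Y|Z)=0$ tends to $\log 2$. We show that the statement is true exactly for the graphs with no induced chain or fork. For every other graph it is true under one more finiteness condition, for which finite total correlation is enough. The proof is short and does not distinguish discrete points from continuous ones. It gives convergence in $L^1$, permits any set of atoms, and needs only $k\to\infty$ and $k/N\to0$. The accompanying variance theorem is correct, and we prove it for all graphs and all distributions.
\end{abstract}

\section{Introduction}

Many learning procedures, such as feature selection and the recovery of graphical models, rely on information measures estimated from samples. The data may have atoms, continuous parts and deterministic relations all at once, and then the measure cannot be computed as a signed sum of entropies. Rahimzamani, Asnani, Viswanath and Kannan \cite{ravk} proposed a single $k$-nearest-neighbor estimator for this setting. They state that its bias vanishes \cite[Theorem~1]{ravk} and that its variance vanishes \cite[Theorem~2]{ravk}.

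Their argument for the bias divides the space into three regions. It uses conditioned binomial estimates at the atoms, and Egorov's theorem, further binomial estimates and beta integrals elsewhere. We replace all of this with two facts.
\begin{enumerate}[leftmargin=*]
\item {\bf Counts track probabilities at all radii at once.} Among the cubes with a given center, all those containing at least $k$ samples have empirical mass close, in ratio, to their true mass. So it does not matter how the radius was chosen.
\item {\bf Finite divergence gives an integrable envelope.} If $D(\mu\|\nu)<\infty$, the log-ratio of the masses that $\mu$ and $\nu$ give to a cube is bounded by an integrable function of its center. So dominated convergence applies to any shrinking random radius.
\end{enumerate}
The second fact concerns a ratio of two measures. The estimator tracks a difference of such log-ratios, and it can fail when the corresponding divergences are both infinite. Our results are as follows.
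\begin{enumerate}[leftmargin=*]
\item {\bf A corrected theorem} (Section~\ref{sec:cons}): the estimator is consistent in $L^1$ under a condition that excludes this failure. For graphs with no induced chain or fork the condition is automatic, and we recover the whole of the original statement under weaker hypotheses.
\item {\bf The variance} (Section~\ref{sec:cons}): the original variance theorem holds with no assumption on the distribution. It follows from the maximal inequality that also gives the envelope.
\item {\bf Counterexamples} (Section~\ref{sec:counter}): the original statement on the bias fails for every graph with an induced chain or fork. For conditional mutual information, it fails even when there is a bounded joint density.
\end{enumerate}

\section{Graph Divergence Measure}

Let $X=(X_1,\dots,X_d)$ have law $\PP_X$ on $\R^m$; each component may be a vector. For $S\subseteq[d]=\{1,\dots,d\}$, write $X_S$ for the corresponding subvector and $\PP_S$ for its law. All distances are in the $\ell_\infty$ norm, and $B_r(x)$ is the closed cube of radius $r\ge0$ about $x$. Put
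\[
P_S(x,r)=\PP_S\big(B_r(x_S)\big),\qquad P_\emptyset(x,r)=1 .
\]
We abbreviate $I(X_A;X_B|X_C)$ to $I(A;B|C)$.

Let $\G$ be a directed acyclic graph on $[d]$. Write $\pa(l)$ for the parents of $l$, and let $\pap(l)=\pa(l)\cup\{l\}$. The \emph{graph divergence measure} of \cite{ravk} is the Kullback--Leibler divergence
\[
\GDM(X,\G)=D(\PP_X\|\Pbar_X),\qquad \Pbar_X=\prod_{l=1}^d\PP_{X_l|X_{\pa(l)}} .
\]
Number the nodes in a topological order, and let $\np(l)=[l-1]\setminus\pa(l)$ be the earlier nodes that are not parents of $l$. The chain rule for divergence, which holds in $[0,\infty]$ for arbitrary Borel laws \cite[Chapters~2--3]{pw}, gives
\begin{align}
\GDM(X,\G)&=\sum_{l=1}^d I\big(l;\np(l)\,\big|\,\pa(l)\big),\label{eq:chain1}\\
I(A;B\cup C)&=I(A;C)+I(A;B|C).\label{eq:chain2}
\end{align}

\subsection{Special cases}

An \emph{induced chain} is a pattern $a\to c\to b$ with $a$ and $b$ not adjacent. An \emph{induced fork} is a pattern $a\leftarrow c\to b$ with $a$ and $b$ not adjacent. Graphs without edges give mutual information and total correlation, and contain neither pattern. The same is true of disjoint unions of complete graphs, which give the total correlation between blocks. The three-node chain and fork both give the conditional mutual information $I(a;b|c)$.

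\section{Estimators}

\subsection{Prior Art}

Using one nearest-neighbor radius in all subspaces is the idea of Kraskov, St\"ogbauer and Grassberger \cite{ksg}. Gao, Kannan, Oh and Viswanath \cite{gkov} adapted it to mutual information for mixtures, and introduced the three-region argument that \cite{ravk} follows. Mesner and Shalizi \cite{ms} use the same division for a variant of the conditional estimator, assuming a bounded Radon--Nikodym derivative. These are the closest consistency arguments known to us, and we know of no earlier counterexample. The bias recently computed by Gorle and Weissman \cite{gw} is of another kind, since there $k$ is fixed and the distribution changes with $N$.

Our tools have precedents. For the Kozachenko--Leonenko entropy estimator, Devroye and Gy\"orfi \cite{dg}, building on \cite{bd}, separate a distribution-free term from a local average of the density and dominate the latter by maximal functions. We follow that plan. Jiao, Gao and Han \cite{jgh} apply Besicovitch's maximal inequality for two measures to the same entropy estimator. Uniform control of the ratio of empirical to true distribution functions is classical \cite{wellner}. Writing conditional mutual information as a difference via \eqref{eq:chain2} is standard, and is used for histogram estimators in \cite{myl}. The variance argument is the Efron--Stein argument of \cite{gkov,ravk}, with the maximal inequality in place of their counting lemma based on Stone's cones \cite{stone}.

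\subsection{The Estimator}

Let $x^{(1)},x^{(2)},\dots$ be independent with law $\PP_X$, of which the first $N$ are observed. Let $\rho_i$ be the $k$th smallest of the distances $\|x^{(j)}-x^{(i)}\|$, $j\ne i$, and let
\[
n_S^{(i)}=\#\big\{j\ne i:\ \|x_S^{(j)}-x_S^{(i)}\|\le\rho_i\big\}.
\]
Note that $n_S^{(i)}\ge k$ for every $S$. Let $\psi$ be the digamma function, let $q$ be the number of nodes without parents, and set $K_N=(q-1)\log N$. Algorithm~1 of \cite{ravk} returns
\begin{equation}\label{eq:est}
\est=K_N+\frac1N\sum_{i=1}^N\zeta_i,\qquad
\zeta_i=\psi\big(n_{[d]}^{(i)}\big)+\sum_{l:\,\pa(l)\neq\emptyset}\log\big(n_{\pa(l)}^{(i)}+1\big)-\sum_{l=1}^d\log\big(n_{\pap(l)}^{(i)}+1\big).
\end{equation}
The proofs in \cite{ravk}, like the algorithm of \cite{gkov}, use $k$ in place of $n_{[d]}^{(i)}$ whenever $\rho_i>0$. As \cite{ms} points out, this is different when distances tie. We work with \eqref{eq:est}, and show in Appendix~\ref{app:ties} that our theorems hold for the other convention too.

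\section{Proof of Consistency}\label{sec:cons}

Theorem~1 of \cite{ravk} claims that $\E[\est]\to\GDM(X,\G)$ under the following hypotheses.

\begin{assumption}[\cite{ravk}]\label{as:orig}
(1) $k\to\infty$ and $k\log N/N\to0$. (2) $\PP_X$ has finitely many atoms. (3) The derivative $f=d\PP_X/d\Pbar_X$ exists and $\int|\log f|\,d\PP_X<\infty$.
\end{assumption}

Part (3) says exactly that $\GDM(X,\G)<\infty$. We weaken (1) and drop (2), but we add a condition.

\begin{assumption}\label{as:new}
For some topological order, at each node $l$ at least one of $I(l;\pa(l))$ and $I(\np(l);\pa(l))$ is finite.
\end{assumption}

For $I(X;Y|Z)$ this asks only that $I(X;Z)$ or $I(Y;Z)$ be finite. Appendix~\ref{app:assume} verifies it in the following cases.

\begin{proposition}\label{prop:auto}
Assumption~\ref{as:new} holds if
\begin{enumerate}[label=(\alph*),nosep]
\item $\G$ has no induced chain or fork, and $\GDM(X,\G)<\infty$; or
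\item $X_1,\dots,X_d$ have finite total correlation.
\end{enumerate}
\end{proposition}

Case (b) includes the discrete, continuous, mixed-coordinate and mixture distributions of \cite{ravk}, under the boundedness conditions used in its Appendix~E. Theorem~\ref{thm:mean} treats the mean, Theorem~\ref{thm:var} treats the variance, and Theorem~\ref{thm:class} says where the original statement survives.

\begin{theorem}\label{thm:mean}
Suppose that $k\to\infty$, $k/N\to0$, $\GDM(X,\G)<\infty$ and Assumption~\ref{as:new} holds. Then
\[
\lim_{N\to\infty}\E\big|\est-\GDM(X,\G)\big|=0 .
\]
In particular, $\E[\est]\to\GDM(X,\G)$.
\end{theorem}

\begin{theorem}\label{thm:var}
For every law, every graph and $3\le k\le N-2$,
\[
\operatorname{Var}\big[\est\big]\le 9\cdot4^m(2d+1)^2\,\frac{(k\log N)^2}{N}.
\]
In particular, the variance tends to zero when $(k\log N)^2/N\to0$, as stated in \cite[Theorem~2]{ravk}.
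\end{theorem}

\begin{theorem}\label{thm:class}
Fix $\G$. Assumption~\ref{as:orig} implies $\E[\est]\to\GDM(X,\G)$ for all laws if and only if $\G$ has no induced chain or fork.
\end{theorem}

The proof of Theorem~\ref{thm:mean} compares the estimator with
\begin{equation}\label{eq:L}
L(x,r)=\log\Big(P_{[d]}(x,r)\prod_{l=1}^d\frac{P_{\pa(l)}(x,r)}{P_{\pap(l)}(x,r)}\Big).
\end{equation}
For every law, $\zeta_1+K_N$ is within $O(d/\sqrt k)$ of $L(x^{(1)},\rho_1)$ in $L^1$ (Lemma~\ref{lem:count}). Under Assumption~\ref{as:new}, $L$ is a signed sum of log-ratios of measures with finite divergence, and each of these converges in $L^1$ (Lemma~\ref{lem:ratio}). For Theorem~\ref{thm:var} we bound the effect of deleting one sample. Both proofs are given in full in Appendix~\ref{app:proofs}.

In Theorem~\ref{thm:class}, the ``if'' part is Theorem~\ref{thm:mean} with Proposition~\ref{prop:auto}(a). The ``only if'' part is Example~1 below.

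\section{Counterexamples}\label{sec:counter}

\textbf{Example 1: A line segment.}
Let $a,c,b$ form an induced chain or fork in $\G$, with middle node $c$. Let $Z$ be uniform on $[0,1]$, put
\[
X_c=Z,\qquad X_a=X_b=2Z,
\]
and set all other components to $0$. Two of the nodes $a,b,c$ have a parent among these three, which determines them. The remaining one is preceded only by constants. So every term of \eqref{eq:chain1} vanishes, $\GDM(X,\G)=0$ and $f\equiv1$. There are no atoms. Hence Assumption~\ref{as:orig} holds for every $k$ allowed by its part (1).

Constant components drop out of \eqref{eq:L}. Let $u(z,r)$ be the length of $[z-r,z+r]\cap[0,1]$. For both the chain and the fork, at a point of the segment with $x_c=z$ and for $r>0$,
\[
L(x,r)=\log\frac{P_{\{a,b,c\}}\,P_{\{c\}}}{P_{\{a,c\}}\,P_{\{b,c\}}}=\log\frac{u(z,r)}{u(z,r/2)} .
\]
This lies in $[0,\log2]$, and equals $\log2$ when $r\le\min(z,1-z)$. By Lemma~\ref{lem:count} and bounded convergence,
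\[
\est\longrightarrow\log2\ \text{ in }L^1,\qquad\text{although }\GDM(X,\G)=0 .
\]

The faulty step in \cite{ravk} is its Lemma~3, which asserts that $L(x,r)\to\log f(x)$. The proof there equates $\Pbar_X(B_r(x))$ with $\prod_lP_{\pap(l)}/P_{\pa(l)}$. But $\Pbar_X$ conditions on the exact values of the parents, whereas the product conditions on the parents lying in a cube. Experiment~1 of \cite{ravk} resembles our example and does not reveal the error. There $Y$ is a $1$-Lipschitz function of $Z$, which makes $L$ identically zero.

\medskip\noindent
\textbf{Example 2: A bounded density.}
Let $p_w$, $w\ge1$, be the probabilities proportional to $1/(w\log^{3/2}(w+1))$, and cut $[0,1)$ into intervals $J_w$ of length $p_w$. Let $(X_a,X_b,X_c)$ be uniform on
\[
\bigcup_{w\ge1}\,[3w,3w+1]\times[3w,3w+1]\times J_w ,
\]
a set of volume one, and let $\G$ be the fork $a\leftarrow c\to b$. Given $X_c$, the other two components are independent. So again $f\equiv1$, $\GDM(X,\G)=0$ and there are no atoms. Yet $\E[\est]\to+\infty$ whenever $k\to\infty$ and $k\le\sqrt N$, as we prove in Appendix~\ref{app:ex}.

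\medskip
The estimator of \cite{ms} is the positive part of a quantity within $O(1/k)$ of \eqref{eq:est}. These examples therefore also contradict Theorem~3.1 in the arXiv version of that paper.

\section{Discussion and Future Work}

For mutual information and total correlation, the estimator of \cite{ravk} is consistent whenever its target is finite. Along an induced chain or fork, a finite target is not enough, and the guarantee claimed for low-dimensional manifolds does not hold. Assumption~\ref{as:new} is sufficient, but it is not necessary for each individual law, as Experiment~1 of \cite{ravk} shows. By Lemma~\ref{lem:count}, the bias vanishes exactly when $\E L(x^{(1)},\rho_1)\to\GDM(X,\G)$. It would be useful to have a geometric description of the laws on manifolds with this property, and a correction of the estimator for the others.

\appendix

\section{Investigating Assumption~\ref{as:new}}\label{app:assume}

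\begin{proof}[Proof of Proposition~\ref{prop:auto}]
Mutual information is the least divergence from a product measure, and passing to marginals does not increase divergence. Hence $I(A;C)\le D(\PP_X\|Q)$ for every law $Q$ under which $X_A$ and $X_C$ are independent.

(a) An edge between $a\in\np(l)$ and $c\in\pa(l)$ would make $a,c,l$ an induced chain or fork. So no edge joins these two sets, which partition $[l-1]$. Thus $X_{\np(l)}$ and $X_{\pa(l)}$ are independent under $\Pbar_X$, and $I(\np(l);\pa(l))\le\GDM(X,\G)$.

(b) Taking $Q=\prod_j\PP_{X_j}$ shows that $I(l;\pa(l))$ is at most the total correlation.
\end{proof}

To apply (b), consider a finite mixture of laws, in each of which some coordinates take finitely many values and the others have a bounded conditional density with bounded support. Let $\nu$ be the normalized sum of Lebesgue measure on a large interval and unit masses at all the discrete values. Then $\PP_X\le C\nu^{\otimes m}$ for some constant $C$, so the total correlation is at most $D(\PP_X\|\nu^{\otimes m})\le\log C$.

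\section{Consistency Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:mean}}

We use two lemmas, proved in the next two subsections.

\begin{lemma}\label{lem:count}
For every law, every graph and $3\le k<N$, we have $P_{[d]}(x^{(1)},\rho_1)>0$ almost surely, and
\[
\E\big|\zeta_1+K_N-L(x^{(1)},\rho_1)\big|\le\frac{14(2d+1)}{\sqrt k}.
\]
If $k/N\to0$, then $\rho_1\to0$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:ratio}
Let $\mu,\nu$ be probability measures on $\R^s$ with $D(\mu\|\nu)<\infty$, and let $Y\sim\mu$. Let $r_N\ge0$ be random radii, with any dependence on $Y$, such that $r_N\to0$ and $\mu(B_{r_N}(Y))>0$ almost surely. Then
\[
\log\frac{\mu(B_{r_N}(Y))}{\nu(B_{r_N}(Y))}\longrightarrow\log\frac{d\mu}{d\nu}(Y)\quad\text{in }L^1 .
\]
\end{lemma}

Evaluate every $P_S$ at $(x^{(1)},\rho_1)$, and for disjoint $A,B$ put $\imath(A;B)=\log\big(P_{A\cup B}/(P_AP_B)\big)$. A cube is a product of cubes, so $P_AP_B$ is its mass under $\PP_A\otimes\PP_B$. By Lemma~\ref{lem:ratio}, if $I(A;B)<\infty$ then $\imath(A;B)$ converges in $L^1$ to a function of $x^{(1)}$ with mean $I(A;B)$. If $A$ or $B$ is empty, both quantities are zero.

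Since $P_{[d]}=\prod_lP_{[l]}/P_{[l-1]}$,
\[
L(x^{(1)},\rho_1)=\sum_{l=1}^d\log\frac{P_{[l]}\,P_{\pa(l)}}{P_{[l-1]}\,P_{\pap(l)}} .
\]
Fix $l$ and put $C=\pa(l)$. By Assumption~\ref{as:new} we can name the sets $\{l\}$ and $\np(l)$ as $A$ and $B$, in one order or the other, so that $I(A;C)<\infty$. The $l$th summand is then
\[
\log\frac{P_{A\cup B\cup C}\,P_C}{P_{A\cup C}\,P_{B\cup C}}=\imath(A;B\cup C)-\imath(A;C).
\]
By \eqref{eq:chain1} and \eqref{eq:chain2}, $I(A;B\cup C)$ is finite as well. So the summand converges in $L^1$ to a function of $x^{(1)}$ with mean $I(A;B|C)=I(l;\np(l)|\pa(l))$.

Summing over $l$ and using Lemma~\ref{lem:count}, we get $\zeta_1+K_N\to h(x^{(1)})$ in $L^1$, where $h$ is integrable and has mean $\GDM(X,\G)$ by \eqref{eq:chain1}. By the symmetry of the sample,
\[
\E\big|\est-\GDM(X,\G)\big|\le\E\big|\zeta_1+K_N-h(x^{(1)})\big|+\E\Big|\frac1N\sum_{i=1}^Nh(x^{(i)})-\GDM(X,\G)\Big| .
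\]
The last term tends to zero by the $L^1$ law of large numbers. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $\Gamma_n$ be the partial sums of independent standard exponential variables. Put $a_n=\Gamma_n/n$ and $W=\sup_{n\ge k}|\log a_n|$. The averages $a_n$ form a reverse martingale, and the convex function $\phi(a)=\max(a,1/a)-1$ is at least $|\log a|$. Doob's $L^2$ inequality for $\phi(a_n)$ gives, for $k\ge3$,
\[
\E W^2\le4\big(\E(a_k-1)^2+\E(1/a_k-1)^2\big)=4\Big(\frac1k+\frac{k+2}{(k-1)(k-2)}\Big)\le\frac{36}k .
\]

Condition on $x^{(1)}=x$ and fix $S\ne\emptyset$. The $N-1$ distances $\|x_S^{(j)}-x_S\|$ are independent, with distribution function $F(r)=P_S(x,r)$. Represent them as $F^{-1}(U_j)$, where $F^{-1}$ is the quantile function and the $U_j$ are independent uniform variables with order statistics $\Gamma_1/\Gamma_N,\dots,\Gamma_{N-1}/\Gamma_N$. Whether or not $F$ has jumps, $F^{-1}(U_j)\le r$ if and only if $U_j\le F(r)$. So for every $r$ such that exactly $n\ge k$ of the distances are at most $r$, we have $\Gamma_n/\Gamma_N\le F(r)\le\Gamma_{n+1}/\Gamma_N$, and hence
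\begin{equation}\label{eq:sandwich}
\log n-2W\le\log\big(NF(r)\big)\le\log(n+1)+2W .
\end{equation}
The supremum of $|\log n-\log(NF(r))|$ over all such $r$ is a function of the distances alone, and by \eqref{eq:sandwich} its mean is at most $12/\sqrt k+1/k$.

The radius $\rho_1$ is one of these $r$, because $n_S^{(1)}\ge k$. In particular $P_S(x,\rho_1)>0$ almost surely. For $n\ge k$, both $\psi(n)$ and $\log(n+1)$ are within $1/k$ of $\log n$. So replacing a term of $\zeta_1$ by the corresponding $\log(NP_S(x,\rho_1))$ costs at most $14/\sqrt k$ in $L^1$. There are at most $2d+1$ terms. After the replacement the multiples of $\log N$ cancel $K_N$, and $L(x,\rho_1)$ remains.

Finally, $x^{(1)}$ almost surely lies in the support of $\PP_X$. For each rational $\delta>0$, the fraction of samples in $B_\delta(x^{(1)})$ then has a positive limit almost surely. If $k/N\to0$, it follows that $\rho_1\le\delta$ eventually. \qed

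\subsection{Proof of Lemma~\ref{lem:ratio}}

We need Besicovitch's maximal inequality and the differentiation theorem that follows from it. Both are classical. They are usually stated for Euclidean balls, so we include the proofs for cubes.

\begin{lemma}\label{lem:max}
For finite Borel measures $\alpha,\beta$ on $\R^s$ and $t>0$,
\[
\beta\big\{x:\ \alpha(B_r(x))>t\,\beta(B_r(x))\text{ for some }r\ge0\big\}\le2^s\alpha(\R^s)/t .
\]
\end{lemma}

\begin{proof}
Masses of closed cubes are right-continuous in $r$. So the set is the increasing union, as $\varepsilon\downarrow0$, of
\[
A_\varepsilon=\big\{x:\ \|x\|\le1/\varepsilon,\ \ \alpha(B_r(x))>t\,\beta(B_{r+\varepsilon}(x))\text{ for some }r\ge0\big\},
\]
and these sets are Borel because rational $r$ suffice. Choose a finite $\varepsilon$-net inside $A_\varepsilon$, with a witnessing cube at each of its points. Go through these cubes from largest to smallest, and keep a cube if its center is in none of those already kept. The kept cubes cover the net, so their $\varepsilon$-enlargements cover $A_\varepsilon$.

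Suppose a point $y$ lay in two kept cubes whose centers are in the same closed orthant about $y$. The centers would then differ in each coordinate by at most the larger radius, and the later cube would not have been kept. So each point lies in at most $2^s$ kept cubes, and
\[
t\,\beta(A_\varepsilon)\le\sum_{\text{kept}}t\,\beta(B_{r+\varepsilon}(x))\le\sum_{\text{kept}}\alpha(B_r(x))\le2^s\alpha(\R^s).\qedhere
\]
\end{proof}

It follows that, for every $g\in L^1(\nu)$,
\begin{equation}\label{eq:diff}
\lim_{r\downarrow0}\frac1{\nu(B_r(x))}\int_{B_r(x)}g\,d\nu=g(x)\quad\text{for $\nu$-almost every }x .
\end{equation}
Indeed, this is clear for a continuous $g_0$ of compact support. By Lemma~\ref{lem:max} with $\alpha=|g-g_0|\nu$ and by Markov's inequality, the upper limit of the error for $g$ exceeds $2t$ on a set of measure at most $(2^s+1)\|g-g_0\|_{L^1(\nu)}/t$. This can be made arbitrarily small by the choice of $g_0$.

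Now take $g=d\mu/d\nu$, so that $0<g(Y)<\infty$ almost surely. If $r_N=0$, then $Y$ is an atom and the ratio in Lemma~\ref{lem:ratio} equals $g(Y)$. Together with \eqref{eq:diff}, this gives almost sure convergence. It remains to show that the envelope
\[
M(x)=\sup_{r\ge0:\ \mu(B_r(x))>0}\Big|\log\frac{\mu(B_r(x))}{\nu(B_r(x))}\Big|
\]
is $\mu$-integrable. For $t>0$, let $A^+$ be the set of $x$ where some ratio exceeds $e^{2t}$, and $A^-$ the set where some ratio is below $e^{-2t}$. Lemma~\ref{lem:max} bounds both $\nu(A^+)$ and $\mu(A^-)$ by $2^se^{-2t}$. Therefore
\[
\mu\{M>2t\}\le\mu(A^-)+e^t\nu(A^+)+\mu\{g>e^t\}\le2^{s+1}e^{-t}+\mu\{\log g>t\}.
\]
The right side is integrable over $t>0$, since $D(\mu\|\nu)<\infty$. Dominated convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

The Efron--Stein inequality \cite[Theorem~3.1]{blm} says that a bounded function $T$ of $N$ independent variables has $\operatorname{Var}T\le\sum_j\E(T-T_j)^2$, where $T_j$ is any bounded function of all the variables but the $j$th. Take $T=\est$ and $T_j=K_N+\frac1N\sum_{i\ne j}\zeta_i'$, where $\zeta_i'$ is computed with $x^{(j)}$ deleted.

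Fix $j$, and define the ranks
\[
R_S^{(i)}=\#\big\{h\in[N]:\ \|x_S^{(h)}-x_S^{(i)}\|\le\|x_S^{(j)}-x_S^{(i)}\|\big\}.
\]
Apply Lemma~\ref{lem:max} with $\alpha=\delta_{x_S^{(j)}}$, $\beta=\sum_h\delta_{x_S^{(h)}}$ and $t\uparrow1/v$. It gives $\#\{i:R_S^{(i)}\le v\}\le2^mv$ for all $v>0$. So the $n$th smallest rank is at least $n/2^m$, and $\sum_i1/R_S^{(i)}\le2^m(1+\log N)$.

Call $i$ \emph{close} if $i=j$ or $R_{[d]}^{(i)}\le k+1$. There are at most $2^m(k+2)$ close indices. Each contributes at most $(2d+1)\log N$ to $N|T-T_j|$, because every digamma or logarithm in $\zeta_i$ and $\zeta_i'$ lies in $[0,\log N]$.

If $i$ is not close, then at least $k$ samples besides $i$ and $j$ are as near to $x^{(i)}$ as $x^{(j)}$ is. The deletion therefore leaves $\rho_i$ unchanged. A count $n=n_S^{(i)}$ either stays the same or drops by one. If it drops, then $x^{(j)}$ was counted, so $n+1\ge R_S^{(i)}$, and the corresponding term changes by at most $1/(n-1)\le2/(n+1)\le2/R_S^{(i)}$. Altogether,
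\[
N|T-T_j|\le(2d+1)\,2^m\big((k+2)\log N+2(1+\log N)\big)\le3(2d+1)\,2^mk\log N .
\]
Dividing by $N$, squaring and summing over $j$ proves the theorem. \qed

\section{Details of Example 2}\label{app:ex}

Let $x$ lie in the $w$th box. We bound $L=\log\big(P_{abc}P_c/(P_{ac}P_{bc})\big)$ from below.

If $0<r<1$, the cubes that define $P_{abc}$, $P_{ac}$ and $P_{bc}$ receive mass only from box $w$. Let $\ell_a,\ell_b,\ell_c$ be the side lengths of the intersection of $B_r(x)$ with that box. Then $P_{abc}=\ell_a\ell_b\ell_c\le p_w$, $P_{ac}=\ell_a\ell_c$, $P_{bc}=\ell_b\ell_c$ and $P_c\ge\ell_c$. Hence $L\ge0$.

If $r\ge1$, then $P_c=1$. Put $j=\lfloor(r-1)/3\rfloor$. Box $v$ lies inside $B_r(x)$ when $|v-w|\le j$. When $|v-w|\ge j+2$, it is farther than $r$ from $x$ in both coordinates $a$ and $b$. Ratios of consecutive $p_v$ are bounded above and below, so for a constant $C\ge1$,
\[
\max(P_{ac},P_{bc})\le\sum_{|v-w|\le j+1}p_v\le C\sum_{|v-w|\le j}p_v\le C\,P_{abc}.
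\]
Hence $L\ge\log(1/P_{abc})-2\log C$. In both cases,
\[
L(x,r)\ge\mathbf 1\{P_{abc}(x,r)>p_w\}\,\log\frac1{P_{abc}(x,r)}-2\log C .
\]

Since $P_{abc}(x,r)$ is continuous in $r$, the variable $V=P_{abc}(x^{(1)},\rho_1)$ is independent of $x^{(1)}$ and has the law of $\Gamma_k/\Gamma_N$. When $k\to\infty$ and $k\le\sqrt N$, we therefore have $1/N<V<N^{-1/3}$ with probability tending to one. The $p_w$ decrease, so $p_w\le1/N$ for $w\ge N$. Also $\sum_{w\ge N}p_w\ge c_0/\sqrt{\log N}$ for some $c_0>0$. Thus
\[
\E L(x^{(1)},\rho_1)\ge(1-o(1))\,\frac{c_0}{\sqrt{\log N}}\cdot\frac{\log N}3-2\log C\longrightarrow\infty ,
\]
and Lemma~\ref{lem:count} gives $\E[\est]\to\infty$.

\section{The Other Convention for Ties}\label{app:ties}

This appendix is not needed for the estimator \eqref{eq:est}. Suppose that $\psi(n_{[d]}^{(i)})$ is replaced by $\psi(k)$ whenever $\rho_i>0$. The examples are unchanged, since their distances almost surely do not tie. The proof of Theorem~\ref{thm:var} applies as written, since an index that is not close keeps its radius. For Theorem~\ref{thm:mean}, and hence Theorem~\ref{thm:class}, note that $\zeta_1$ changes by at most $\Delta+1/k$, where
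\[
\Delta=\mathbf 1\{\rho_1>0\}\log\big(n_{[d]}^{(1)}/k\big)\ge0 .
\]
We show that $\E\Delta\to0$ for every law, when $k\to\infty$ and $k/N\to0$.

\emph{Convergence in probability.} Put two points of $\R^m$ in the same class if, in each real coordinate, they either equal the same atom of that coordinate's law or are both non-atoms. There are countably many classes. For $r>0$, the boundary of $B_r(x)$ meets the class of $x$ in a null set. Indeed, a point of this intersection differs from $x$ by exactly $r$ in some coordinate, and its value there cannot be an atom. Let $F(r)=P_{[d]}(x,r)$. Applying \eqref{eq:diff} to the indicators of the classes gives $F(r-)/F(r)\to1$ as $r\downarrow0$, for $\PP_X$-almost every $x$.

In the representation of Appendix~\ref{app:count} with $S=[d]$, we have $\rho_1=F^{-1}(\Gamma_k/\Gamma_N)$, so $F(\rho_1-)\le\Gamma_k/\Gamma_N$. With \eqref{eq:sandwich}, this gives $\Delta\le\log\big(F(\rho_1)/F(\rho_1-)\big)+4W$ when $\rho_1>0$. Hence $\Delta\to0$ in probability.

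\emph{Uniform integrability.} Fix the sample and $t>0$, and let $J$ be the set of $i$ with $\rho_i>0$ and $n_{[d]}^{(i)}>e^tk$. Go through the cubes $B_{\rho_i}(x^{(i)})$, $i\in J$, from largest to smallest. Keep a cube if its center is in the interior of none of those already kept. The kept interiors cover the samples indexed by $J$, and each contains at most $k$ samples.

A point $y$ lies in at most $3^m$ kept closed cubes. For if two of their centers gave the same sign vector of $x^{(i)}-y$ in $\{-,0,+\}^m$, the distance between these centers would be strictly less than the larger radius. Each kept closed cube contains more than $e^tk$ samples, so at most $3^mN/(e^tk)$ cubes are kept, and $|J|\le3^mNe^{-t}$. By symmetry, $\Pr(\Delta>t)\le3^me^{-t}$. This bound is uniform in $N$, so $\E\Delta\to0$. \qed

\end{document}
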